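# Limits of Corruption Thresholding in Robust Regression and the Role of Memory

Claude

*Autonomous unpublished manuscript*

Heuristic corruption thresholding alternates least squares with the removal of large residuals, and reads the number of samples to remove from the current residual magnitudes. We bound what any deterministic rule of this *memoryless* kind can achieve. The model is noiseless regression with adaptively corrupted responses, and at most half of the samples may be removed. For Gaussian designs with $n$ samples and $p\le n^{1/3}$ features, every such rule has, with high probability, a spurious fixed point once the corruption ratio exceeds $\alpha_0\approx0.147$. If the rule rejects gross errors, as the published rules do, this fixed point can be made the least-squares starting point. A fixed removal size already tolerates the ratio $0.105$, and $L_1$ regression is known to tolerate $0.239$. For fixed designs, the best subset smoothness-to-convexity constant of a memoryless rule lies between $1/2$ and $7/8$ when the number $k$ of corruptions is known and large. It falls to about $k/K$ if the rule must also be correct for $K\gg k$ corruptions. Memory breaks these barriers. Backtracking over removal sizes tolerates the ratio $0.17$ on Gaussian designs with $n\ge Cp$, and attains the optimal constant $1$ on fixed designs with $k\le3n/8$.

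**Additional Key Words and Phrases:** Robust regression, hard thresholding, adversarial corruption, breakdown point, lower bounds

## 1 INTRODUCTION

Robust least-squares regression asks for the coefficients $\beta^*\in\mathbb R^p$, given a data matrix $X\in\mathbb R^{p\times n}$ and responses $y=X^T\beta^*+u$. The vector $u$ is sparse, and an adversary who sees $X$ chooses it. A standard method fits least squares, discards the $m$ largest residuals, and repeats. The TORRENT algorithm [2] keeps $m$ fixed, so it needs an upper bound on the number of corruptions.

Zhang, Lei, Zhao, Boedihardjo, and Lu [16] proposed the algorithms RHCT and RACT, which compute $m$ from the current residual magnitudes in every iteration. Their recovery theorem requires a ratio of subset smoothness to subset convexity below $(\sqrt2-1)/\sqrt\lambda$, where $\lambda\ge1$ depends on the corruption ratio. Since their formula for $m$ is a heuristic, one may hope that a better formula gives much more. This raises three questions.

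(1) *Tolerable corruption.* On Gaussian data, can some formula approach the ratio $1/2$, or at least the ratio $0.239$ of $L_1$ regression? (2) *Design conditions.* How large can the constant in the recovery condition be, and what does an unknown corruption ratio cost? (3) *Source of the obstruction.* Do the limits come from hard thresholding itself, or from the information used to choose $m$?

Our contributions are as follows.

— *A barrier for every memoryless rule on Gaussian data.* For $p\le n^{1/3}$, any corruption ratio above $\alpha_0\approx0.147$ allows the adversary to create an exact spurious fixed point (Theorem 5.2). The rule may be any deterministic Borel function of the residual magnitudes, and it may know the corruption ratio. For rules that reject gross errors, including RHCT and RACT, the iteration never leaves its starting point.

— *The price of an unknown corruption ratio.* A memoryless rule that is correct for $K$ corruptions in the location model fails with $2\le k\le K$ corruptions at the design constant $k/(K-1)$. Always discarding $K$ samples succeeds below $k/(K+k)$ (Theorem 5.4). Even when a large $k$ is known, no memoryless rule reaches the constant $7/8$ (Theorem 5.5).

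— *A separation between memoryless rules and rules with memory.* The same iteration, with sizes chosen by backtracking, reaches the optimal constant $1$ for $k\le3n/8$ (Theorem 5.7). It tolerates the ratio $0.17>\alpha_0$ on Gaussian data with $n\ge Cp$ (Corollary 6.1).

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 describes the attack and the backtracking rule, which Section 5 analyzes. Section 6 evaluates the Gaussian constants, and Section 7 concludes.

## 2 RELATED WORK

The relevant literature concerns robust regression and sparse recovery.

### 2.1 Robust Regression Models

Bhatia, Jain, and Kar [2] introduced the subset conditions used here. They proved recovery by TORRENT with the constant $\sqrt2-1$, and for Gaussian corruption ratios below $1/65$. Further analyses appear in [13, 14]. The descent property of the fixed-size iteration is that of the concentration steps of Rousseeuw and Van Driessen [12]. Data-driven sizes were proposed in [17] and developed in [16], and soft reweighting is analyzed in [10]. For $L_1$ regression on Gaussian data, the sharp ratio is about $0.239$ [6, 8].

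The negative results for this iteration that we know of concern particular algorithms. Suggala et al. [15] show that TORRENT can fail at corruption ratio $0.8$, and they use adaptive thresholds against an oblivious adversary. Price, Silwal, and Zhou [11] give small data sets on which greedy removal and alternating minimization fail. Our lower bounds cover all memoryless size rules at once.

### 2.2 Sparse Recovery

Hard thresholding has been studied with growing sparsity levels [3] and with adaptive regularization [1]. Cai and Zhang [4] found the sharp restricted isometry bound $\sqrt{(t-1)/t}$ at order $tk$, $t\ge4/3$, for $L_1$ minimization. The hypothesis of Theorem 5.7 is the form that this bound takes for the rescaled residual projection. The new point in that theorem is that unweighted least-squares refits suffice, with only their sizes chosen. Finally, Lemma 5.1 is an elementary relative of the theorem of Klartag and Regev [9] on random sections of subsets of the sphere.

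## 3 PROBLEM FORMULATION

Let $X=[x_1,\dots,x_n]$ have rank $p$, and let
$$y=X^T\beta^*+u,\qquad \|u\|_0\le k .$$
Table 1 lists the notation attached to a candidate $\beta$. Unmarked norms are Euclidean.

**Table 1. Notation**

| Notation | Meaning |
|---|---|
| $B$ | a set of exactly $k$ indices containing the support of $u$; the other indices are *clean* |
| $v=X^T(\beta-\beta^*)$ | error in the fitted values |
| $r=y-X^T\beta=u-v$ | residual vector |
| $Q_m(\beta)$ | sum of the $n-m$ smallest squared residuals |

Order the indices by decreasing $|r_i|$, breaking ties by increasing index. Let $T_m(\beta)$ be the least-squares fit after the first $m$ indices are discarded. If the remaining samples do not span $\mathbb R^p$, put $T_m(\beta)=\beta$. As in [16], we study
$$\beta^0=\text{ordinary least squares (OLS)},\qquad \beta^{t+1}=T_{m_t}(\beta^t),\qquad 0\le m_t\le n/2. \tag{1}$$
The iteration *recovers* $\beta^*$ if $\beta^t=\beta^*$ for all large $t$. Only finitely many fits can occur, so this is equivalent to convergence to $\beta^*$.

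*Definition 3.1 (Size Rules).* A *memoryless rule* is a deterministic Borel function that maps $(|r_i(\beta^t)|)_{i\le n}$ to $m_t$. It may depend on $n,p,k$, but not on $X$. A *rule with memory* may also use the residual magnitudes of earlier iterates.

Put $N=\lfloor n/\log n\rfloor$. A memoryless rule *rejects gross errors* if, for some $C_n\ge1$, it discards at least $N$ samples whenever the $N$th largest magnitude exceeds $C_n$ times the next one. It is *$K$-consistent* if $\beta^*$ is a fixed point in the location model ($p=1$, all $x_i=1$) whenever $\|u\|_0\le K$.

RHCT and RACT have both properties, for large $n$ and every $K<n/2$. To see this, write $r_{(1)}\le\dots\le r_{(n)}$ for the magnitudes. By Equations (4)–(8) of [16], these rules retain either $\lceil n/2\rceil$ samples or $\tau$ samples with $r_{(\tau)}\le2\tau r_{(\tau_o)}/\tau_o$. Here $r_{(\tau_o)}^2$ is the squared magnitude nearest to the mean of the $\tau-\lceil n/2\rceil$ smallest squares. In either case, every retained magnitude is at most $2n\,r_{(\lceil n/2\rceil)}$, which implies both properties.

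*Definition 3.2 (Subset Constants).* For real $s>0$, let $\delta_s$ be the maximum of $\sum_i a_iv_i^2/\|v\|^2$ over nonzero $v$ in the range of $X^T$ and weights $a_i\in[0,1]$ with $\sum_i a_i\le s$. Put $\kappa_s=\delta_s/(1-\delta_s)$.

For integer $s$, $\kappa_s$ is the ratio of the subset strong smoothness and subset strong convexity constants,
$$\frac{\max_{|S|=s}\lambda_{\max}(X_SX_S^T)}{\min_{|S|=n-s}\lambda_{\min}(X_SX_S^T)},$$
minimized over the linear preconditioners allowed in [2, 16]. Indeed, this ratio is at least $\|v_S\|^2/\|v_{S^c}\|^2$ for every $v$ and every $|S|=s$, and it equals $\kappa_s$ when $XX^T=I$. Rescaling the weights gives
$$\delta_{s'}\le(s'/s)\,\delta_s\qquad(s'\ge s). \tag{2}$$

If $\beta$ is the least-squares fit without a set $R$, the normal equations give $\sum_{i\notin R}v_ir_i=0$. Since $r_i=-v_i$ on clean indices,
$$w:=\sum_{i\notin B\cup R}v_i^2=\sum_{i\in B\setminus R}r_iv_i. \tag{3}$$

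## 4 PROPOSED METHODOLOGY

Section 4.1 describes the attack on memoryless rules, and Section 4.2 describes a rule with memory.

### 4.1 The Sign-Flip Attack

At a wrong coefficient vector, a clean sample has residual $-v_i$. Setting $u_i=2v_i$ changes this to $+v_i$, and the rule cannot see the change. The adversary can therefore first ask the rule which samples it will retain, and then choose the signs. It flips the largest retained residuals until they carry half of the retained sum of squares. The pull toward $\beta^*$ then cancels.

For a standard normal variable $g$, put
$$F(\theta)=\mathbb P(|g|\le\theta),\qquad W(\theta)=\mathbb E\big[g^2\,\mathbf 1\{|g|\le\theta\}\big].$$
The largest fraction of flips that a rule can force is
$$\alpha_0=\sup_{\theta>0}\Big[F(\theta)-F\big(W^{-1}(W(\theta)/2)\big)\Big]\approx0.147. \tag{4}$$

Flipping signs solves the normal equations only approximately. A discontinuous rule could react to the remaining error, or to any change of magnitudes made to correct it. We therefore corrupt $o(n)$ further samples, whose covariates the rule never sees. Their residuals will solve the normal equations exactly while staying in a set on which the rule is constant.

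### 4.2 Backtracking Corruption Thresholding

Algorithm 1 searches over short sequences of sizes and compares the results by their trimmed sums of squares.

> **ALGORITHM 1: Backtracking Corruption Thresholding**
>
> **Input:** corruption bound $k$, depth $D$
> 1. Set $\beta$ to the OLS fit.
> 2. While $Q_k(\beta)>0$, perform a *stage*: compute $T_{m_D}\circ\dots\circ T_{m_1}(\beta)$ for all sizes $m_1,\dots,m_D\le n/2$, and replace $\beta$ by a result with the least $Q_k$.
> 3. From then on, use the size $m=k$.

This is a rule with memory in the sense of Definition 3.1. It uses only residual magnitudes, and it can return to an earlier fit by choosing $m=0$ and replaying earlier sizes. Its purpose is to establish a separation, and we do not propose it for practical use.

## 5 THEORETICAL ANALYSIS

### 5.1 Memoryless Rules on Gaussian Designs

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^N$.

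**Lemma 5.1.** *Let $p\le n^{1/3}$, let $b\in\mathbb R^p$ satisfy $\|b\|^2\le n^{0.4}$, and let $Z$ be a Borel set with $\sigma(Z)\ge1/(4n)$. If $G$ is a $p\times N$ standard Gaussian matrix, then $Gz=b$ for some $z\in Z$ with probability $1-o(1)$, uniformly in $p$, $b$, and $Z$.*

*Proof.* By inner regularity, we may assume that $Z$ is compact and $\sigma(Z)\ge1/(5n)$. Let $z,z'$ be independent and uniform on $Z$, and put $c=\langle z,z'\rangle$. Given $z,z'$, the vectors $Gz$ and $Gz'$ are standard Gaussian. Their joint density at $(b,b)$, divided by the product of their densities at $b$, is
$$f(c)=(1-c^2)^{-p/2}\exp\Big(\frac{\|b\|^2c}{1+c}\Big)\le(1-c^2)^{-p/2}e^{n^{0.4}|c|}.$$
The density of $c$ is at most $25n^2\sqrt N(1-c^2)^{(N-3)/2}$. Splitting at $|c|=c_0=n^{-0.45}$ gives
$$\mathbb Ef(c)\le(1-c_0^2)^{-p/2}e^{n^{-0.05}}+50n^2\sqrt N\max_{c_0\le c\le1}e^{\,n^{0.4}c-(N-3-p)c^2/2}.$$
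The first term tends to $1$. For large $n$ the maximum is at most $e^{-Nc_0^2/4}$, so the second term tends to $0$.

Let $Y_\lambda$ be the fraction of $z\in Z$ with $\|Gz-b\|_\infty\le\lambda$. By the Cauchy–Schwarz inequality, $\mathbb P(Y_\lambda>0)\ge(\mathbb EY_\lambda)^2/\mathbb EY_\lambda^2$. The joint density is everywhere at most $(1-c^2)^{-p/2}$, which is integrable. Dominated convergence therefore shows that this lower bound tends to $1/\mathbb Ef(c)$ as $\lambda\downarrow0$. Since $Z$ is compact, the events $\{\exists z\in Z:\|Gz-b\|_\infty\le\lambda\}$ decrease to the required event. □

**Theorem 5.2.** *Fix $\gamma>\alpha_0$. Let $p\le n^{1/3}$, and let the $x_i$ be independent $\mathcal N(0,I_p)$ vectors. For each $n$, fix a memoryless rule and vectors $\bar\beta\ne\beta^*$. With probability $1-o(1)$, there is a vector $u$ with $\|u\|_0\le\gamma n$ for which $\bar\beta$ is a fixed point of (1). If the rule rejects gross errors, then $u$ can be chosen so that $\beta^t=\bar\beta$ for every $t\ge0$.*

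*Proof.* We prove the second assertion. The first follows from the same proof with the set $P'$ and its equation omitted.

After rescaling the argument of the rule, we may assume that $e=\bar\beta-\beta^*$ is a unit vector. Partition the indices into fixed sets $P,P',I$ with $|P|=|P'|=N$. Put $g_i=\langle x_i,e\rangle$ for $i\in I$. We will prescribe the residual $r$ at $\bar\beta$ and take $u=r+X^Te$. Thus $u_i=0$ whenever $r_i=-g_i$.

With probability $1-o(1)$, we have $\max_I g_i^2\le4\log n$ and $\sum_Ig_i^2\le2n$, and at most $0.4n$ indices of $I$ have $|g_i|\le1/2$. By the Glivenko–Cantelli argument for monotone functions, we may also assume that, uniformly in $\theta$,
$$\frac1n\sum_{I}\mathbf 1\{|g_i|\le\theta\}=F(\theta)+o(1),\qquad \frac1n\sum_Ig_i^2\,\mathbf 1\{|g_i|\le\theta\}=W(\theta)+o(1). \tag{5}$$

*Step 1: fixing the retained set.* For unit vectors $z,z'\in\mathbb R^N$, consider residuals with
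$$r_P=n^{0.49}z,\qquad r_{P'}=Hz',\qquad |r_i|=|g_i|\quad(i\in I).$$
Call $(z,z')$ admissible if every magnitude in $P$ is at most $1/2$ and every magnitude in $P'$ exceeds $nC_n$. The first condition has $\sigma$-probability $1-o(1)$. Choose $H\ge n$ so large that the second has probability at least $0.9$.

By the pigeonhole principle, the rule takes a single value $m$ on a set $\mathcal Z$ of admissible pairs of measure at least $1/(2n)$. We choose $m$ and $\mathcal Z$ as functions of $(g_i)_{i\in I}$ alone. For every pair in $\mathcal Z$, the set $P'$ is discarded, because the rule rejects gross errors. The set $P$ is retained, because fewer than $n/2$ magnitudes are at most $1/2$. Hence the retained set is $P\cup S$, where $S=\{i\in I:|g_i|\le\theta\}$ does not depend on the pair.

*Step 2: flipping signs.* List $S$ by decreasing $|g_i|$. Let $B_0$ be the shortest initial segment with $\sum_{B_0}g_i^2\ge\frac12\sum_Sg_i^2$. Set $r_i=g_i$ on $B_0$ and $r_i=-g_i$ on $I\setminus B_0$.

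Let $\zeta=\min_{B_0}|g_i|$. By (5), $W(\zeta)=W(\theta)/2+o(1)$. Since $F\circ W^{-1}$ is uniformly continuous,
$$|B_0|/n=F(\theta)-F(\zeta)+o(1)\le\alpha_0+o(1).$$
The support of $u$ lies in $B_0\cup P\cup P'$, so $\|u\|_0\le\gamma n$ for large $n$.

*Step 3: solving the normal equations.* Put $b=-\sum_Sr_ix_i$ and $b'=-\sum_{I\setminus S}r_ix_i$. The choice of $B_0$ gives $|\langle b,e\rangle|\le8\log n$, and also $|\langle b',e\rangle|\le2n$. Given the $g_i$, the components of $b$ and $b'$ orthogonal to $e$ are centered Gaussian vectors with expected squared norm at most $2np$. Hence, with probability $1-o(1)$,
$$\|n^{-0.49}b\|^2\le n^{0.4},\qquad\|b'/H\|^2\le n^{0.4}.$$

Condition on $X_I$. By Fubini's theorem, the vectors $z'$ whose section $\{z:(z,z')\in\mathcal Z\}$ has measure at least $1/(4n)$ form a set of measure at least $1/(4n)$. With probability $1-o(1)$, Lemma 5.1 gives such a $z'$ with $X_{P'}z'=b'/H$. Fix it, and apply the lemma to its section and the independent matrix $X_P$. We obtain $(z,z')\in\mathcal Z$ with $X_Pz=n^{-0.49}b$.

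The sum of $r_ix_i$ now vanishes over the retained set, and also over the discarded set. Therefore $T_m(\bar\beta)=\bar\beta$, and $\bar\beta$ is the OLS fit. □

### 5.2 Memoryless Rules on Fixed Designs

We first record what a fixed size achieves. For $m=k$, the first condition below is $\kappa_k<1/2$.

**Lemma 5.3.** *Let $k\le m\le n/2$. The fixed size $m$ recovers $\beta^*$ if $\kappa_k<k/(m+k)$. The fixed size $m=k$ also recovers $\beta^*$ if $\delta_{2k}<2/3$.*

*Proof.* The first condition is $\delta_k<k/(m+2k)$. By (2), either condition gives $\delta_m<1$, so each refit is unique. Thus $Q_m$ decreases strictly until a fixed point is reached [12].

Let $R$ be the set discarded at that fixed point, and put $A=B\setminus R$. Choose $J\subseteq R\setminus B$ with $|J|=|A|$. The ordering gives $\|r_A\|\le\|r_J\|=\|v_J\|$. By (3),
$$\|v\|^2\le\|v_R\|^2+\|v_A\|^2+\|v_A\|\,\|v_J\|.$$
The right side is at most $(m/k+2)\delta_k\|v\|^2$. If $m=k$, it is also at most $\frac32\|v_{A\cup R}\|^2\le\frac32\delta_{2k}\|v\|^2$. Either condition forces $v=0$. □

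**Theorem 5.4.** *Let $2\le k\le K<n/2$. For every $K$-consistent memoryless rule, there is an instance with $p=1$, $k$ corruptions, and $\kappa_k=k/(K-1)$ on which $\beta^t=\beta^0\ne\beta^*$ for all $t$. Conversely, the fixed size $K$ is $K$-consistent and recovers $\beta^*$ whenever $\kappa_k<k/(K+k)$.*

*Proof.* Let $r=(K-1,1,\dots,1,0,\dots,0)$ have exactly $K$ nonzero entries. In the location model with $u=r$, the true coefficient is a fixed point only if all nonzero entries are discarded. Hence the rule discards at least $K$ samples on input $r$.

Now let $x_1=1$, let $x_i=-1$ for $2\le i\le K$, let $x_i=1$ on the last $k-1$ indices, and let $x_i=0$ otherwise. Put $\beta^*=0$ and $y=r+x$. Then $y$ has $k$ nonzero entries. The design has $K+k-1$ entries of magnitude one, so $\kappa_k=k/(K-1)$.

Since $\langle x,r\rangle=0$, the OLS fit is $1$ and its residual is $r$. All retained residuals vanish, so the refit is again $1$. The converse follows from Lemma 5.3. □

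For RHCT and RACT we may take $K=\lceil n/2\rceil-1$. They can therefore fail with $\kappa_k\approx2k/n$, although every design has $\kappa_k\ge k/(n-k)$. This does not contradict Theorem 5.4 of [16], whose hypothesis involves the number of samples actually discarded during the run. It shows that this dependence cannot be removed.

**Theorem 5.5.** *Let $k$ be sufficiently large and $n\ge4k$. For every memoryless rule, there is an instance with $p=1$, at most $k$ corruptions, and $\kappa_k<7/8$ on which $\beta^t=\beta^0\ne\beta^*$ for all $t$.*

*Proof.* Put $h=k-1$, and number the samples from $0$. Define
$$r_0=10h,\qquad r_i=2\ \ (1\le i\le h),\qquad r_i=1\ \ (h<i\le4h),\qquad r_i=0\ \ (i>4h).$$
Let $m$ be the value of the rule on $r$. Put $\ell=\min\{\max\{m-1,0\},3h\}$, $\mu=\ell/h$, and $A=\{\ell+1,\dots,\ell+h\}$. Set $x_i=-r_i$ outside $A\cup\{0\}$. We choose $x$ on $A$ so that
$$\sum_{i\ge\max\{m,1\}}x_ir_i=0. \tag{6}$$
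The indices outside $A$ contribute $-(3-\mu)h$ to this sum.

- If $\mu\le1$, then $\sum_Ar_i=(2-\mu)h$. Take $x_i=\nu=(3-\mu)/(2-\mu)\in[3/2,2]$ on $A$.
- If $\mu>1$, the retained entries of $x_A$ must sum to $(3-\mu)h\in[0,2h]$. All of $A$ is retained unless this target is zero. We can meet the target with entries $\pm2$ and at most one exceptional entry in $[-2,2]$. Set any discarded entries of $x_A$ to $2$.

Choose $x_0$ so that $\langle x,r\rangle=0$. Then $|x_0|\le1$. Put $\beta^*=0$ and $y=r+x$, which is supported on $A\cup\{0\}$. The OLS fit is $1$ and has residual $r$. By (6), $T_m(1)=1$.

It remains to compute $\kappa_k$. The index $0$ and the exceptional entry change it by $O(1/k)$. If $\mu>1$, the remaining nonzero magnitudes are $2h$ twos and $2h$ ones, so $\kappa_k=2/3+O(1/k)$. If $\mu\le1$, they are $\mu h$ twos, $h$ copies of $\nu$, and $(3-\mu)h$ ones, so
$$\kappa_k=\frac{4\mu+(1-\mu)\nu^2}{3-\mu+\mu\nu^2}+O(1/k).$$
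The fraction is below $7/8$ exactly when the polynomial
$$12-57\mu+79\mu^2-24\mu^3=\Big(\mu-\frac5{11}\Big)^2\Big(\frac{629}{11}-24\mu\Big)+\frac{247-77\mu}{1331}$$
is positive. It is bounded away from zero on $[0,1]$, which completes the proof. □

### 5.3 Recovery with Memory

Fix a real number $s\in[4k/3,\,8k/5]$ with $s\le n/2$, and put
$$L=s-k,\qquad\omega=\sqrt{s/L}\in[\sqrt{8/3},\,2],\qquad q=k/L=\omega^2-1.$$
Throughout this subsection, assume that
$$\delta_s\le\frac{2\eta}{\omega+1}\qquad\text{for some }\eta\in(0,1). \tag{7}$$
For a discarded set $R$, write $j(R)=|R\setminus B|$ and $U(R)=\|u_{R^c}\|$. When $j(R)<L$, define the potential
$$\Pi(R)=\frac{U(R)^2}{1-j(R)/L}.$$
Such a set has $|B\cup R|<s$, so its least-squares fit is unique. By (3) and $u=r+v$,
$$\|v\|^2=\|v_R\|^2+\sum_{B\setminus R}v_iu_i\le\|v_{B\cup R}\|^2+\tfrac14U(R)^2 .$$
Since $\delta_s\le0.76$, this gives
$$\|v\|^2\le4U(R)^2\le4\Pi(R). \tag{8}$$

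We will average over sizes using the weight
$$\psi(r)=\min\Big\{\frac{q}{1+r^2},\ \frac{q\omega^2}{q+(\omega+1)^2r^2}\Big\}.$$
Appendix A verifies that, for all real $r,v,\theta$,
$$\psi(r)(r+v)^2\le q(1+v^2)+\min\{0,\ (r+v)^2-2(\omega+1)rv\}, \tag{9}$$
$$q\omega^2\psi(\theta)\ge\max\{q(q-\theta^2),\ q(q+\omega^2)-(\omega+1)^2\theta^2\}. \tag{10}$$

**Lemma 5.6.** *Assume (7). Let $j(R)<L$, and let $\beta$ be the least-squares fit without $R$. Then some size $m\le s$ discards at $\beta$ a set $R'$ with $j(R')<L$ and $\Pi(R')\le\eta\,\Pi(R)$.*

*Proof.* If $\Pi(R)=0$, then $\beta=\beta^*$ and $m=\|u\|_0$ works. Otherwise, rescale $u$ so that $\eta\Pi(R)=k\omega^2$. With $j=j(R)$ and $U=U(R)$, this means $\eta U^2=q\omega^2(L-j)$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the magnitudes of the clean residuals, and put $\theta(x)=\theta_{\lceil x\rceil}$. By Definition 3.2, with $w$ as in (3),
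$$\|v_B\|^2+\int_0^L\theta^2\le\delta_s\|v\|^2\le\frac2{\omega+1}\Big(\|v_B\|^2+\int_0^j\theta^2+\eta w\Big).$$
Multiplying by $(\omega+1)^2$ and rearranging gives
$$q\|v_B\|^2+q\int_0^j\theta^2+(\omega+1)^2\int_j^L\theta^2\le2\eta(\omega+1)w. \tag{11}$$
Sum (9) over $B$. Bound the minimum by zero on $B\cap R$, and by $\eta$ times its second entry on $B\setminus R$. Using (3), then (11) and $qk=q^2L$, and finally (10), we obtain
$$\begin{aligned}\sum_B\psi(r_i)u_i^2&\le qk+q\|v_B\|^2+\eta U^2-2\eta(\omega+1)w\\&\le\int_0^jq(q-\theta^2)+\int_j^L\big[q(q+\omega^2)-(\omega+1)^2\theta^2\big]\le q\omega^2\int_0^L\psi(\theta).\end{aligned} \tag{12}$$

For each integer $0\le a<L$, let $R_a$ consist of the indices that precede the $(a+1)$th clean index in the residual ordering. Then $j(R_a)=a$ and $|R_a|<s$. Put $d_0=\psi(\theta_1)>0$, and $d_a=\psi(\theta_{a+1})-\psi(\theta_a)\ge0$ for $a\ge1$. An index outside $R_a$ has $|r_i|\le\theta_{a+1}$, and the sets $R_a$ increase with $a$. Telescoping therefore gives
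$$\sum_ad_aU(R_a)^2\le\sum_B\psi(r_i)u_i^2,\qquad\sum_ad_a\,k\omega^2\Big(1-\frac aL\Big)=q\omega^2\int_0^L\psi(\theta).$$
By (12), some $a$ has $U(R_a)^2\le k\omega^2(1-a/L)$. Take $R'=R_a$. □

**Theorem 5.7.** *Let $4k/3\le s\le\min\{8k/5,\,n/2\}$, and assume (7). Let $u\ne0$, and let $u_{\min}$ be its least nonzero magnitude.*

1. *Some sequence of sizes gives $\|X^T(\beta^t-\beta^*)\|\le2\eta^{t/2}\|u\|$ for all $t$.*
2. *If $96\eta^{D-1}\le(1-\eta)/2$, then Algorithm 1 recovers $\beta^*$ in $O_\eta(1+\log(\|u\|/u_{\min}))$ stages.*
3. *A single rule with memory, which knows none of $k,s,\eta$, recovers $\beta^*$ after finitely many steps.*

*The hypotheses hold, for some $s$ and $\eta$, whenever $k\le3n/8$ and $\kappa_k<1$. No estimator guarantees recovery at $\kappa_k=1$.*

*Proof.* Part 1 follows from Lemma 5.6, (8), and $\Pi(\emptyset)=\|u\|^2$.

For part 2, the inequality $4(\omega-1)\le\omega^2$ gives $2/(\omega+1)\le s/(2k)$. Hence $\delta_{2k}\le\eta$ by (2). Every $\beta$ therefore satisfies
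$$(1-\eta)\|v\|^2\le Q_k(\beta)\le\|v\|^2. \tag{13}$$
At the start of a stage, define $R_a$ as in Lemma 5.6 and take $a=\lfloor L/2\rfloor$. Then $\theta_{a+1}^2\le2\|v\|^2/L$, so
$$U(R_a)\le\|v_B\|+\sqrt k\,\theta_{a+1}\le(1+\sqrt6)\|v\|,\qquad\Pi(R_a)\le24\|v\|^2.$$
After $D-1$ further steps from Lemma 5.6, the squared error is at most $96\eta^{D-1}\|v\|^2$. By (13), each stage at least halves $Q_k$, which is initially at most $\|u\|^2$. Once $\|v\|<u_{\min}/2$, the size $k$ discards all corruptions and gives $\beta^*$. By (13), this is the only vector with $Q_k=0$.

For part 3, try all sequences of sizes of length at most $2^n$, each from the OLS fit. This visits every reachable fit, including $\beta^*$. By (13), $\beta^*$ has the unique sparsest residual. Return to the fit with the sparsest residual, and keep discarding its support.

Finally, if $\kappa_k<1$, then (2) gives $\delta_{4k/3}<2/3$, which is (7) with $\omega=2$. For sharpness, let $x$ be the indicator of $2k$ samples and $y$ the indicator of $k$ of them. Then $\kappa_k=1$, and both $\beta^*=0$ and $\beta^*=1$ explain $y$ with $k$ corruptions. □

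## 6 NUMERICAL CONSEQUENCES

We now evaluate the Gaussian constants. Table 2 uses $W(\theta)=F(\theta)-\sqrt{2/\pi}\,\theta e^{-\theta^2/2}$.

**Table 2. Gaussian Values, to Four Decimal Places**

| $\theta$ | $0.5$ | $0.73$ | $1$ | $1.1$ | $1.6/\sqrt2$ | $1.26$ | $1.5$ | $1.6$ | $2.19$ |
|---|---|---|---|---|---|---|---|---|---|
| $F$ | .3829 | .5346 | .6827 | .7287 | .7421 | .7923 | .8664 | .8904 | .9715 |
| $W$ | .0309 | .0884 | .1987 | .2494 | .2661 | .3378 | .4778 | .5355 | .8126 |

### 6.1 The Memoryless Barrier

Put $\zeta=W^{-1}(W(\theta)/2)$. The function in (4) has derivative $F'(\theta)(1-\theta^2/(2\zeta^2))$, which is positive exactly when $W(\theta/\sqrt2)<W(\theta)/2$. The ratio $W(\theta/\sqrt2)/W(\theta)$ increases from $2^{-3/2}$ to $1$, because the ratio of derivatives, $2^{-3/2}e^{\theta^2/4}$, increases. Therefore
$$\alpha_0=F(\theta_0)-F(\theta_0/\sqrt2),\qquad\text{where }W(\theta_0)=2W(\theta_0/\sqrt2).$$
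Table 2 shows that $\theta_0>1.6$. The difference $F(\theta)-F(\theta/\sqrt2)$ decreases for $\theta^2>2\log2$, so $\alpha_0<0.149$. Numerically, $\theta_0\approx1.616$ and $\alpha_0\approx0.147$.

### 6.2 Attainable Corruption Ratios

**Corollary 6.1.** *There are absolute constants $C,c,D$ such that the following holds for a standard Gaussian design with $n\ge Cp$. With probability at least $1-2e^{-cn}$, simultaneously for all $\beta^*$ and all $u$ with $\|u\|_0\le k$, the fixed size $k$ recovers $\beta^*$ if $k\le0.105n$, and Algorithm 1 with depth $D$ recovers $\beta^*$ if $k\le0.17n$.*

*Proof.* Let $\|v\|_{(s)}^2$ be the maximum of $\sum_i a_iv_i^2$ over the weights in Definition 3.2. For a standard Gaussian vector $g\in\mathbb R^n$ and any $\theta>0$,
$$\frac1n\mathbb E\|g\|_{(\alpha n)}^2\le\alpha\theta^2+\mathbb E(g_1^2-\theta^2)_+=1-W(\theta)+\theta^2\big(\alpha-1+F(\theta)\big)=:\Delta(\alpha,\theta).$$
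The Chevet–Gordon inequalities [5, 7] give
$$\mathbb E\max_{\|e\|=1}\|X^Te\|_{(s)}\le\sqrt p+\mathbb E\|g\|_{(s)},\qquad\mathbb E\min_{\|e\|=1}\|X^Te\|\ge\sqrt n-\sqrt p.$$
Both extrema are $1$-Lipschitz in $X$. By Gaussian concentration, $\delta_{\alpha n}$ exceeds $\Delta(\alpha,\theta)$ by at most any prescribed constant, with exponentially small failure probability, once $n/p$ is large.

Table 2 gives $\Delta(0.21,1.26)<0.6662<2/3$, so Lemma 5.3 applies for $k\le0.105n$. It also gives $\Delta(0.272,1.1)<0.752$, while $2/(1+\sqrt{8/3})>0.759$. Hence Theorem 5.7 applies with $s=8k/5$ for $k\le0.17n$. □

### 6.3 A Ceiling for All Rules

Even a rule that knows $\beta^*$ cannot approach the ratio $1/2$.

**Proposition 6.2.** *For a standard Gaussian design with $p=1$, with probability $1-o(1)$ there is a vector $u$ with $\|u\|_0\le0.32n$ for which no sequence of sizes in (1) recovers $\beta^*$.*

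*Proof.* Take $\beta^*=0$ and $y_i=x_i\mathbf 1\{|x_i|>1\}$. Each fit equals $E_1/(E_0+E_1)$, where $nE_0$ and $nE_1$ are the sums of $x_i^2$ over the retained clean and corrupted samples. We show that $[3/4,1]$ is invariant under every $T_m$. This includes $m=0$, so the interval contains the OLS fit.

Let $\beta\in[3/4,1]$, and let $z$ be the largest retained clean $|x_i|$, with $z=0$ if there is none. Every corrupted sample with $|x_i|<3z$ is then retained. The following bounds hold up to the uniform $o(1)$ errors in (5).

- If $z\le0.5$, then $E_1\ge1/2-F(0.5)>3W(0.5)$, because at least half of the samples are retained.
- If $0.5<z\le0.73$, then $E_1\ge W(1.5)-W(1)>3W(0.73)$.
- If $0.73<z\le1$, then $E_1\ge W(2.19)-W(1)>3W(1)$.

Since $E_0\le W(z)+o(1)$, each case gives $E_1\ge3E_0$. □

## 7 CONCLUSION

Table 3 collects the bounds for the noiseless model. On Gaussian data, no deterministic formula based on the current residual magnitudes avoids spurious fixed points beyond a corruption ratio of about $14.7\%$. On worst-case designs with $k\ll K$, no such formula improves asymptotically on discarding the upper bound $K$. Memory removes both obstructions.

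**Table 3. Best Guarantees within Each Class of Size Rules**

| Class | Gaussian corruption ratio | Constant for $\kappa_k$ |
|---|---|---|
| Memoryless, $k$ known | between $0.105$ and $\alpha_0\approx0.147$ (no spurious fixed point) | between $1/2$ and $7/8$ (large $k\le n/4$) |
| Memoryless, $K$-consistent | at most $\alpha_0$ (no spurious fixed point) | between $k/(K+k)$ and $k/(K-1)$ |
| With memory | at least $0.17$; at most $0.32$ for $p=1$ | exactly $1$ (for $k\le3n/8$) |

We have not closed the intervals in the first row or the Gaussian interval in the last row. Randomized rules, dense noise, and a practical replacement for the search in Algorithm 1 also remain open.

## APPENDIX

## A ADDITIONAL THEORETICAL ANALYSIS

*Proof of (9).* Put $u=r+v$. The Cauchy–Schwarz inequality gives $u^2\le(1+r^2)(1+v^2)$, so $\psi(r)u^2\le q(1+v^2)$. Applied to $\omega u=(\omega+1)r-(r-\omega v)$, it gives
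$$\omega^2u^2\le\Big(1+\frac{(\omega+1)^2r^2}{q}\Big)\big(q+(r-\omega v)^2\big).$$
Hence $\psi(r)u^2\le q+(r-\omega v)^2=q(1+v^2)+u^2-2(\omega+1)rv$. □

*Proof of (10).* The left side is the minimum of two terms of the form $A^2/Y$ with $Y>0$. We apply $A^2/Y\ge2aA-a^2Y$ twice to each.

For the first term, $A=q\omega$ and $Y=1+\theta^2$.

- With $a=\sqrt q$, the bound exceeds $q(q-\theta^2)$ by $q\omega(2\sqrt q-\omega)$. This is nonnegative because $4q\ge\omega^2$.
- With $a=\omega+1$, the bound exceeds $q(q+\omega^2)-(\omega+1)^2\theta^2$ by $2(\omega+1)(\omega^2-\omega-1)$. This is positive because $\omega\ge\sqrt{8/3}>(1+\sqrt5)/2$.

For the second term, $A=q\omega^2$ and $Y=q+(\omega+1)^2\theta^2$.

- With $a=1$, the bound equals $q(q+\omega^2)-(\omega+1)^2\theta^2$.
- With $a=\sqrt q/(\omega+1)$, the bound exceeds $q(q-\theta^2)$ by $q[1-a^2-\omega^2(1-2a)]$. Here $a^2=(\omega-1)/(\omega+1)\in[0.24,1/3]$, so the bracket is at least $2/3-4(0.04)>0$. □
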